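# Worst-Case Lower Bounds for Newton-Type Methods for Discrete Reaction and Diffusion Problems with a Non-Lipschitzian Operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives worst-case lower bounds for solving finite difference approximations of $-\Delta u+\lambda\max(0,u)^p=b$, $0<p<1$, with $n$ unknowns and bounded data of either sign. We allow every method that tolerates exponentially small rounding errors and works in rounds of polynomial size, made of sign tests, linear solves and other rational maps, exponentials and logarithms. To reach accuracy $2^{-n}$, such a method needs $\Omega(\sqrt n/\log n)$ rounds for the five-point scheme and $\Omega(n/\log n)$ rounds for the seven-point scheme. Hence none has an order of convergence greater than one uniformly in the mesh and the data. The second bound is sharp up to the logarithm. For nonnegative data, $O(\log n)$ rounds suffice.

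**Key words:** Non-Lipschitzian operator, Newton-type method, mesh independence, lower bound.

**AMS Subject Classifications:** 65H10, 65N22, 68Q17.

## 1 Introduction

Fix $p\in(0,1)$ and $\lambda>0$. We study the cost of finding the solution $x^*$ of

$$F(x):=Ax+\lambda f(x)-b=0,\qquad f_i(x)=\max(0,x_i)^p. \tag{1.1}$$

The $n=N^d$ unknowns are indexed by the grid $\{1,\dots,N\}^d$, where $N\ge2$ and $d\in\{2,3\}$. With $h=1/(N+1)$, the matrix is

$$A=h^{-2}K,\qquad (Kx)_i=2d\,x_i-\sum_{j\sim i}x_j,$$

where the sum is over the grid neighbours of $i$. This is the five-point or seven-point scheme for the Dirichlet problem for $-\Delta u+\lambda\max(0,u)^p=b$ in the unit square or cube, a model of diffusion with a reaction of order $p$ [3, 4].

Since $f$ has infinite slope at zero, the usual theory of Newton's method does not apply. Chen [7] removed this difficulty by a change of variables. She obtained a globally and superlinearly convergent smoothing Newton method for every symmetric positive definite $A$ and every $b$. Her theorem does not say when the fast convergence begins, and the iteration counts in her experiments increase with $n$. For many smooth and semismooth equations the speed of Newton's method is independent of the mesh [1, 9]. One may hope that a better reformulation, smoothing function or line search would give the same for (1.1).

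The lower bounds that we know do not decide this question. Some concern one algorithm, such as the analysis of the primal-dual active set method for obstacle problems by Papadopoulos and Hintermüller [13]. Others, such as [2], hide the problem behind an oracle, whereas all the data of (1.1) are explicit.

We show that no such improvement is possible. We consider methods that work in *rounds of size $M$* (Definition 4.1). A round acts on $M$ numbers. It may test their signs and apply exponentials, logarithms and arbitrary rational maps of degree at most $M$, with rounding errors of at most $2^{-M}$. Solving a linear system takes one round. We prove that if $k$ rounds guarantee accuracy $\varepsilon$ for all $\|b\|_\infty\le1$, then

$$(k+1)\log M\ \ge\ c\,\min\{n,\log(1/\varepsilon)\}^{\theta},\qquad 
\theta=\begin{cases}1/2,&d=2,\\ 1,&d=3.\end{cases} \tag{1.2}$$

A uniform order of convergence greater than one would give $k=O(\log\log(1/\varepsilon))$. The bound (1.2) uses no complexity-theoretic hypothesis. It concerns the worst right-hand side and, like superlinear convergence itself, accuracies far beyond the discretization error.

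Our strategy is that of Mulmuley [10], who derived lower bounds on parallel time from problems whose solutions change very often along a parameter. Exponentially complicated solution paths are known for specially designed linear and quadratic programs [8, 11]. Repeated folding was used by Ben-Tal and Nemirovski [5], and together with the counting of oscillations by Telgarsky [14]. There are two new points here. First, the folding is carried out by the standard Laplacian through the choice of $b$ alone. Second, we use the rounding errors to keep degrees bounded, in the spirit of Yomdin's use of Taylor polynomials [15]. This admits real powers and avoids the loss of a square root that occurs in [10].

In Section 2 we construct a network whose response oscillates exponentially often. In Section 3 we reproduce it inside (1.1). In Section 4 we prove (1.2), a local version of it, and a weaker bound for exact rational arithmetic. In Section 5 we show that (1.2) is sharp up to the logarithm for $d=3$ and $\varepsilon=2^{-n}$, and that it fails if only $b\ge0$ is allowed.

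We write $\|\cdot\|$ for the maximum norm and its operator norm, $e_i$ for the unit vectors and $\mathbf 1$ for the vector of ones. Positive constants $c,C$ depend only on $p$ and $\lambda$ and may change from line to line. Put $\tau=\min\{2,1/p\}>1$.

We use the standard comparison principle [12]. If $\Phi(x)=Ax+\phi(x)$, where each $\phi_i$ is a continuous nondecreasing function of $x_i$, then $\Phi$ is bijective and $\Phi(x)\le\Phi(x')$ implies $x\le x'$. We have $A\mathbf 1\ge0$ and $0\le A^{-1}\mathbf 1\le\frac18\mathbf 1$, and hence

$$\|x-x'\|\le\tfrac18\|\Phi(x)-\Phi(x')\|. \tag{1.3}$$

## 2 A Folding Network

Let $\mathcal G_L$ be the graph made of $L$ hexagons, with vertices

$$X_j,\ P_j,\ T_j,\ Q_j,\ Y_j,\ S_j\qquad(0\le j<L)$$

in cyclic order, together with the edge $X_0Y_0$ and the edges $T_jX_{j+1}$ and $S_jY_{j+1}$ for $j<L-1$. Its degrees are at most three. We call the vertices $P_j$ and $Q_j$ *gates*.

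Each hexagon will receive a point on an arc of a parabola, fold the arc in two, and pass on a point of the same arc.

**Proposition 2.1** *Let $0<\kappa\le1/10$ and $L\ge1$. There are closed intervals $I_w$, indexed by the finite words $w$ in $+$ and $-$, and a symmetric matrix $B$ and a vector $q(t)$, indexed by the vertices of $\mathcal G_L$, with the following properties.*

1. *$I_\emptyset=[-1,1]$, and $I_{w+}$, $I_{w-}$ are disjoint subintervals of $I_w$. The length of $I_w$ is $2\rho^{|w|}$, where $0<\rho<1/2$.*

2. *$1\le B_{ii}\le2$. On the edges $\kappa^8\le-B_{ij}\le\kappa$, and all other entries vanish. The components of $q(t)$ are polynomials of degree at most two, and $\|q(t)\|\le3$ on $[-1,1]$.*

3. *If $|w|=L$ and $t\in I_w$, there is a vector $v$ with $\|v\|\le4$ such that $r=Bv-q(t)$ satisfies $\|r\|\le1$ and*
$$\min(v_i,r_i)=0\ \text{ at the gates},\qquad r_i=0\ \text{ elsewhere}.$$
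*The value of $v$ at $P_{L-1}$ is at least $\kappa^{5L}$ if $w$ ends in $+$, and is zero if $w$ ends in $-$.*

We call $|w|$ the *generation* of $I_w$.

**Proof.** *One hexagon.* Put $\mu=\kappa^8$. Let $E$ be the symmetric matrix on $X,P,T,Q,Y,S$ with unit diagonal, entries $-\kappa$ on the six edges, entry $-\mu$ at $XY$, and zeros elsewhere. Delete the row and column of $Q$, invert, and restore them as zeros. Call the result $G^+$. Define $G^-$ in the same way with $P$ in place of $Q$. Both matrices are nonnegative, and

$$\|G^\pm\|\le(1-2\kappa-\mu)^{-1}\le1.26.$$

Let

$$\sigma(s)=(2s-s^2)e_X-(2s+s^2)e_Y.$$

The reflection $X\leftrightarrow Y$, $P\leftrightarrow Q$ exchanges $G^+$ with $G^-$ and $\sigma(s)$ with $\sigma(-s)$. It fixes $S$ and $T$, so the entries $G_{SS},G_{ST},G_{TT}$ do not depend on the sign.

Put $\nu=\kappa^2/(1-\kappa^2)$. The equations for $z=G^+\sigma(s)$ give $z_S=\kappa(z_X+z_Y)$, $z_T=\kappa z_P=\nu z_X$, and

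$$\begin{aligned}(1-\kappa^2-\nu)z_X-(\kappa^2+\mu)z_Y&=2s-s^2,\\ -(\kappa^2+\mu)z_X+(1-\kappa^2)z_Y&=-2s-s^2.\end{aligned}$$

The determinant is $\Delta=1-3\kappa^2-2\kappa^2\mu-\mu^2\in[0.96,1]$. Solving, we find

$$z_T=g_T(2m_Ts-s^2),\qquad z_S=g_S(2m_Ss-s^2), \tag{2.1}$$

where

$$g_T=\frac{\nu(1+\mu)}{\Delta}\in[\kappa^2,1.1\kappa^2],\qquad m_T=\frac{1-2\kappa^2-\mu}{1+\mu}\in[0.97,1),$$

$$g_S=\frac{\kappa(2+2\mu-\nu)}{\Delta}\in[1.9\kappa,2.1\kappa],\qquad m_S=\frac{\nu}{2+2\mu-\nu}\in[\kappa^2/2,\kappa^2].$$

For $s\in[m_S,m_T]$ we have $z_X\ge m_Sm_T\ge0.48\kappa^2$ and $z_X+z_Y\le2.1m_S^2\le2.1\kappa^4$. Hence, for these $s$,

$$z_P\ge0.48\kappa^3,\qquad z_Y+z_T=(z_X+z_Y)-(1-\nu)z_X\le-0.4\kappa^2. \tag{2.2}$$

*The fold.* Let $\rho=(m_T-m_S)/2\in[0.48,0.5)$ and

$$\psi_\pm(s')=\pm\left(\frac{m_S+m_T}{2}+\rho s'\right).$$

These maps send $[-1,1]$ onto $\pm[m_S,m_T]$. For $w=w_0\cdots w_{j-1}$ put $I_w=\psi_{w_0}\circ\dots\circ\psi_{w_{j-1}}([-1,1])$. This gives property 1. Define

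$$\beta=(\mu g_S/\kappa)^{1/2},\qquad \gamma=\beta\rho^2,\qquad R=\frac{\beta}{g_T}e_Xe_T^\top+\frac{\beta}{g_S}e_Ye_S^\top.$$

Then $1.3\kappa^4\le\beta\le1.5\kappa^4$ and $\kappa^5\le\gamma\le0.4\kappa^4$. The two nonzero entries of $R$ lie in $[\kappa^8,1.5\kappa^2]$.

If $s=\psi_\pm(s')$ with $|s'|\le1$, then $|s|-m_T=\rho(s'-1)$ and $|s|-m_S=\rho(s'+1)$. Completing the squares in (2.1) and using the reflection, we obtain

$$RG^\pm\sigma(s)=\gamma\sigma(s')+\sigma_0,\qquad \sigma_0=\beta(m_T^2-\rho^2)e_X+\beta(m_S^2-\rho^2)e_Y. \tag{2.3}$$

The matrix $W=RG^\pm R^\top$ is independent of the sign and is supported on $\{X,Y\}$. The row of $S$ in the definition of $G^+$ gives $G_{ST}=\kappa(G^+_{XT}+G^+_{YT})=\kappa g_T$. Therefore

$$W_{XY}=\frac{\beta^2G_{ST}}{g_Sg_T}=\mu,$$

and the $XY$ entry of $E+W$ vanishes.

*The network.* Let $B$ be block tridiagonal, with diagonal blocks $E,E+W,\dots,E+W$, subdiagonal blocks $-R$ and superdiagonal blocks $-R^\top$. Let $q(t)$ have blocks $q^0=\sigma(t)$ and $q^j=-\gamma^{j-1}\sigma_0$ for $j\ge1$. Property 2 follows from the estimates above.

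Let $t\in I_w$ with $w=w_0\cdots w_{L-1}$. Define $s_j\in[-1,1]$ by $s_0=t$ and $s_j=\psi_{w_j}(s_{j+1})$. Put $v^L=0$ and

$$v^j=G^{w_j}\big(\gamma^j\sigma(s_j)+R^\top v^{j+1}\big),\qquad j=L-1,\dots,0.$$

Backward induction gives $\|v^j\|\le4\gamma^j$, and then

$$\|\gamma^{-j}v^j-G^{w_j}\sigma(s_j)\|\le1.26\cdot1.5\kappa^2\cdot4\gamma\le4\kappa^6. \tag{2.4}$$

By (2.3), $Rv^{j-1}=\gamma^j\sigma(s_j)+\gamma^{j-1}\sigma_0+Wv^j$ for $1\le j<L$. So for $v=(v^0,\dots,v^{L-1})$, every block of $r$ has the form

$$r^j=Ev^j-\gamma^j\sigma(s_j)-R^\top v^{j+1}.$$

Suppose $w_j=+$. By the definition of $G^+$, we have $v^j_Q=0$, and the only possibly nonzero component of $r^j$ is $r^j_Q=-\kappa(v^j_Y+v^j_T)$. By (2.2) and (2.4),

$$0<r^j_Q\le8\kappa,\qquad v^j_P\ge\gamma^j\kappa^4\ge\kappa^{5(j+1)}.$$

The case $w_j=-$ is the mirror image. This proves property 3. ∎

## 3 Realization on the Grid

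In this section we draw $\mathcal G_L$ in the grid and choose $b$ so that (1.1) imitates Proposition 2.1.

**Lemma 3.1** *For $1\le L\le cn^\theta$, the grid has an induced subgraph $\mathcal H$ obtained from $\mathcal G_L$ by replacing each edge with a path having at least one and at most $\ell$ interior nodes. Here $\ell\le CL$ if $d=2$, and $\ell\le C$ if $d=3$.*

**Proof.** We first draw $L+2$ disjoint cycles in $\mathbb Z^d$ and join each to the next by two paths. The paths are disjoint and meet the cycles only at their ends. On every cycle other than the first and last, the incoming and outgoing ends alternate.

For $d=2$, take the boundaries of the squares $[-j,j]^2$, $1\le j\le L+2$. Join the $j$th to the next by the two unit edges on the first axis if $j$ is odd, and on the second axis if $j$ is even.

For $d=3$, let $N'=\lfloor N/16\rfloor$. Let $\Pi$ be a lattice path that visits every point of $\{0,4,\dots,4(N'-1)\}^3$ once, in straight steps of length four. Put $\Pi'=\Pi+(1,1,1)$. For a step with ends $a$ and $a+4e_1$, add the two unit squares with corners $a+\{\xi\}\times\{0,1\}^2$, $\xi=2,3$. Delete the edges of $\Pi$ and $\Pi'$ between these squares, and join the other two pairs of corresponding corners instead. Treat steps in the other directions in the same way.

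Modulo four, a point of $\Pi$ has at least two coordinates $0$, and a point of $\Pi'$ has at least two coordinates $1$. A new corner has one coordinate $0$, one $1$, and one in $\{2,3\}$, and it determines its step. Hence there are no unwanted intersections. We obtain $2(N'^3-1)$ cycles joined by paths of bounded length, and keep $L+2$ consecutive ones with the paths between them.

In both cases, discard the last cycle and the paths into it. Keep one arc of the first cycle; with its two outgoing paths it represents $X_0Y_0$. On each remaining cycle, call the outgoing ends $S_j,T_j$, and label the incoming ends $X_j,Y_j$ accordingly. Dilate the drawing by two, and choose $P_j,Q_j$ inside the two arcs ending at $T_j$. Then dilate by two again.

Every edge of $\mathcal G_L$ now has an interior node. The subgraph is induced, because after a dilation by two the midpoint of an old edge is adjacent only to its own ends. A translate fits in the grid when $L\le cn^\theta$. ∎

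**Theorem 3.1** *Let $1\le L\le cn^\theta$ and $0<\delta\le h^C\exp(-CL^{1/\theta})$. There are intervals $I_w$ as in Proposition 2.1, a point $\bar x$, a node $P$, a number $\alpha\ge\delta\exp(-CL^{1/\theta})$, and a vector $b(t)$ of polynomials of degree at most two, with $\|b(t)\|\le1$ on $[-1,1]$, for which the following holds. If $|w|=L$ and $t\in I_w$, then the solution of (1.1) with $b=b(t)$ satisfies $\|x^*-\bar x\|\le5\delta$ and*

$$x^*_P\le-3\alpha\ \text{ if $w$ ends in }+,\qquad x^*_P\ge-\alpha\ \text{ if $w$ ends in }-. \tag{3.1}$$

**Proof.** Take $\mathcal H$ and $\ell$ from Lemma 3.1, and apply Proposition 2.1 with $\kappa=10^{-\ell-1}$. Then $\kappa^L\ge\exp(-CL^{1/\theta})$. Call the interior nodes of the paths *wire nodes*. Call the gates and all nodes outside $\mathcal H$ *contact nodes*.

*Tuning the wires.* Let $V$ be a diagonal matrix that equals a constant $V_e\ge1$ at the interior nodes of each path $e$, and vanishes elsewhere. Suppose that $e$ has $m$ interior nodes. Put $\zeta=2d+V_e$ and

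$$U_0=0,\qquad U_1=1,\qquad U_{l+1}=\zeta U_l-U_{l-1}.$$

Then $(\zeta-1)U_l\le U_{l+1}\le\zeta U_l$ for $l\ge1$. If $u$ vanishes outside $\mathcal H$ and has values $u_i,u_j$ at the ends of $e$, the equation $(K+V)u=0$ holds inside $e$ when the value at its $l$th node is

$$\frac{U_{m+1-l}\,u_i+U_l\,u_j}{U_{m+1}}. \tag{3.2}$$

Eliminating the wire nodes from $K+V$ on $\mathcal H$ therefore leaves a matrix on $\mathcal G_L$ with off-diagonal entries $-\chi_e$ and diagonal entries $2d-\sum_{e\ni i}\pi_e$, where

$$\chi_e=1/U_{m+1},\qquad \pi_e=U_m/U_{m+1}\le1/4.$$

The polynomial $U_{m+1}=\prod_{l=1}^m\big(\zeta-2\cos\frac{l\pi}{m+1}\big)$ is strictly increasing for $\zeta\ge2$. It is at most $7^\ell$ when $V_e=1$, and it is always at least $V_e$. So each value $\chi_e\in(0,7^{-\ell}]$ is attained by a unique $V_e\in[1,1/\chi_e]$, which depends continuously on $\chi_e$.

Given numbers $D_i\in[1,3]$ at the vertices of $\mathcal G_L$, choose the $V_e$ so that $\chi_{ij}=D_iD_j|B_{ij}|$. This is possible because these values lie in $[\kappa^8,9\kappa]$. Put

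$$D_i'=\Big(\big(2d-\sum_{e\ni i}\pi_e\big)\big/B_{ii}\Big)^{1/2}\in[1,3].$$

By Brouwer's theorem the map $D\mapsto D'$ has a fixed point. There the reduced matrix has entries $D_iB_{ij}D_j$, and $1\le V_e\le\kappa^{-8}$.

Define $\hat q_i(t)=D_iq_i(t)$ on $\mathcal G_L$, $\hat q_i=0$ at the wire nodes, and $\hat q_i=-24$ outside $\mathcal H$. For $t\in I_w$ with $|w|=L$, take $v$ from Proposition 2.1. Put $u_i=v_i/D_i$ on $\mathcal G_L$, and extend $u$ by (3.2) on the wires and by zero outside $\mathcal H$. Then $\|u\|\le4$. The vector

$$y=(K+V)u-\hat q(t) \tag{3.3}$$

equals $D_ir_i$ on $\mathcal G_L$. It vanishes except at contact nodes, where $\min(u_i,y_i)=0$ and $y_i\le48$.

*The nonlinear system.* At the wire nodes put

$$\bar x_i=(p\lambda h^2/V_{ii})^{1/(1-p)},\qquad\text{so that}\qquad \lambda f_i'(\bar x_i)=h^{-2}V_{ii}.$$

Put $\bar x_i=0$ at the contact nodes and $\bar x_i=-4\delta$ at the remaining nodes. Define

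$$b(t)=A\bar x+\lambda f(\bar x)-\delta h^{-2}\hat q(t).$$

Then $\|b(t)\|\le Ch^{2p/(1-p)}+C\delta h^{-2}\le1$. Here we use that $1\le cn^\theta$ forces $h$ to be small.

Consider $\tilde x=\bar x-\delta u+\xi$, where $\xi_i=(\delta y_i/(\lambda h^2))^{1/p}$. We claim that

$$\lambda f(\tilde x)=\lambda f(\bar x)+\delta h^{-2}(y-Vu)+\omega,\qquad \|\omega\|\le(h\kappa)^{-C}\delta^2. \tag{3.4}$$

At a contact node, $\min(u_i,y_i)=0$ gives $\lambda f_i(\tilde x)=\delta h^{-2}y_i$, so $\omega_i=0$. At a wire node, $\bar x_i\ge(h\kappa)^C\ge8\delta$, and (3.4) is Taylor's formula. At the remaining nodes, $\bar x_i,\tilde x_i\le0$ and all terms vanish.

By (3.3) and (3.4), $F(\tilde x)=A\xi+\omega$. Hence (1.3) gives

$$\|x^*-(\bar x-\delta u)\|\le(h\kappa)^{-C}\delta^\tau\le\alpha:=\delta\kappa^{5L}/12,$$

provided that the constant in the hypothesis on $\delta$ is large enough. Take $P=P_{L-1}$. Then $\bar x_P=0$, while $\delta u_P\ge4\alpha$ if $w$ ends in $+$ and $u_P=0$ otherwise. The assertions follow. ∎

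**Remark 3.1** The failure of the Lipschitz condition is used twice. The infinite slope at zero produces the gates and the walls around the wires. The arbitrarily large finite slopes near zero tune the wires on every mesh.

## 4 Lower Bounds

**Definition 4.1** A *method of size $M\ge n$* has a state $z\in\mathbb R^M$, initially $(b,0)$. In each *round* it reads the signs of all components of $z$. Depending in any way on the signs read so far, it selects for each component of the new state one of the following operations:

- a quotient of two real polynomials in $z$ of degree at most $M$;
- $\exp z_j$ or $\log z_j$, for some $j$.

Each result is delivered with a rounding error of modulus at most $2^{-M}$. The method *breaks down* if an operation is undefined or its exact result exceeds $2^M$ in modulus. After $k$ rounds it outputs the first $n$ components $\hat x$ of its state.

The method has *accuracy $\varepsilon$* on a set of right-hand sides if, for every $b$ in the set and all admissible rounding errors, it does not break down and $\|\hat x-x^*\|\le\varepsilon$.

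The coefficients and the selection rule may depend arbitrarily on $N,p,\lambda$ and $\varepsilon$. By Cramer's rule, a linear solve takes one round. Real powers are obtained from $\exp$ and $\log$, and piecewise formulas from sign tests. The trial points of a line search can be treated simultaneously. Thus an iteration of the algorithm in [7], or of a standard semismooth Newton, smoothing Newton or interior point method, takes a bounded number of rounds. Their size is polynomial in $n$, the number of trial points and the working precision. The model has no operation for integer parts, and a sequential nonlinear sweep counts as many rounds.

**Lemma 4.1** *Let $I_w$ and $b(t)$ be as in Theorem 3.1, and put $r=\lceil\log_2(100M^3)\rceil$. Suppose that a method of size $M$ with $k$ rounds never breaks down for $b=b(t)$, $|t|\le1$. Then there are an interval $I_w$ of generation $3kr$ and admissible rounding errors, depending on $t$, such that on $I_w$ the signs read are constant and the components of the final state are polynomials in $t$ of degree at most $3M$.*

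**Proof.** The descendants of an interval $r$ generations later are $2^r$ disjoint intervals $J$ of equal length. A complex number lies within distance $|J|$ of at most three of their midpoints. Consequently:

$(*)$ Given fewer than $2^r/3$ complex numbers, one of these descendants $J$ has distance at least $|J|/2$ from all of them.

We argue by induction on the number of rounds. The initial state has degree at most two. Suppose that the assertion holds on an interval $I$ after some round.

The nonzero components of the state have at most $3M^2$ zeros in all. By $(*)$, all signs are constant on a descendant $J_1$ of $I$. The operations of the next round are therefore fixed on $J_1$.

Substitute the state into these operations. The numerators, the denominators and the arguments of $\exp$ and $\log$ become at most $2M$ polynomials in $t$ of degree at most $3M^2$. Since there is no breakdown, no denominator vanishes on $J_1$, and the arguments of $\log$ are positive there. Apply $(*)$ to the zeros of those polynomials that are not identically zero. This gives $J_2\subset J_1$.

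Let $J_3$ be any descendant of $J_2$ another $r$ generations later, and let $t_0$ be its midpoint. Then $|J_3|\le|J_2|/(100M^3)$. Factoring any of the nonzero polynomials $\varphi$ above gives

$$\left|\frac{\varphi(t)}{\varphi(t_0)}-1\right|\le\left(1+\frac1{50M^3}\right)^{3M^2}-1\le\frac1{10}\qquad\text{for }t\in\mathbb C,\ |t-t_0|\le|J_3|.$$

So each exact result is holomorphic on this disc. Its modulus at $t_0$ is at most $2^M$. On the disc, a quotient is therefore bounded by $\frac{11}{9}2^M$, a logarithm by $2^M+1$, and an exponential by $2^{1.1M}$. All three bounds are at most $2^{2M}$.

By Cauchy's estimates, the Taylor polynomial of degree $3M$ at $t_0$ differs from the exact result on $J_3$ by at most

$$2^{2M}\sum_{l>3M}2^{-l}=2^{-M}.$$

It has real coefficients, so its value is an admissible rounded result. This completes the induction. ∎

The next theorem shows that even a very accurate starting point does not help.

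**Theorem 4.1** *Put $\Gamma=(k+1)\log M$ and $\Lambda=\exp(-C\Gamma^{1/\theta})$, and suppose that $\Gamma\le cn^\theta$. For every $\delta\in(0,\Lambda]$ there is a point $\bar x$ with the following property. Take any method of size $M$ with $k$ rounds that never breaks down for $\|b\|\le1$; the method may depend on $\bar x$. Then for some $b$ with $\|b\|\le1$ and some admissible rounding errors,*

$$\|\bar x-x^*\|\le5\delta\qquad\text{and}\qquad\|\hat x-x^*\|\ge\Lambda\delta.$$

**Proof.** Apply Theorem 3.1 with $L=3(k+1)r\le C\Gamma$. Its hypotheses hold because $\log(1/h)\le\log M\le\Gamma$, and it gives $\alpha\ge\Lambda\delta$.

Take the interval and the rounding errors of Lemma 4.1. On this interval, $\hat x_P+2\alpha$ is a polynomial in $t$ of degree at most $3M$. The interval has $2^{3r-1}>3M$ disjoint descendants of generation $L-1$.

Suppose that $|\hat x_P-x_P^*|<\alpha$ on all its descendants of generation $L$. By (3.1), the polynomial then takes both signs on each descendant of generation $L-1$. It is thus nonzero and has more than $3M$ zeros, a contradiction. ∎

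For $d=3$ we have $\Lambda=M^{-C(k+1)}$. So during the first $cn/\log M$ rounds, the number of digits that a method can guarantee to gain grows at most linearly in $k$.

**Theorem 4.2** *Let $0<\varepsilon<1$. If a method of size $M$ with $k$ rounds has accuracy $\varepsilon$ on $\{\|b\|\le1\}$, then*

$$(k+1)\log M\ge c\min\{n,\log(1/\varepsilon)\}^\theta.$$

*For methods that use only sign tests and rational operations, in exact arithmetic and without a bound on magnitudes, the same holds with $(k+1)^2$ in place of $k+1$.*

**Proof.** If $\Gamma>cn^\theta$, there is nothing to prove. Otherwise Theorem 4.1 with $\delta=\Lambda$ gives $\varepsilon\ge\Lambda^2$, that is, $\log(1/\varepsilon)\le2C\Gamma^{1/\theta}$.

Now consider exact rational arithmetic. On an interval where the signs read in the first $j$ rounds are constant, the state consists of rational functions of $t$ with a common denominator. All degrees are at most $2M^{2j}$: substitution multiplies them by at most $M$, and so does the passage to a common denominator.

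By $(*)$ with a suitable $r$, the next signs are constant on a descendant $O((j+1)\log M)$ generations later. So the output is rational of degree at most $2M^{2k}$ on an interval of generation $O(k^2\log M)$. The zero count in Theorem 4.1 now applies with $L\le C(k+1)^2\log M$, and we conclude as before. ∎

**Remark 4.1** Suppose that a method in the sense of Definition 4.1 guarantees, for all $\|b\|\le1$, an error at most $2^{-a^j}$ after $k_0(n)+j$ rounds. Here $a>1$ is fixed, and the size may be polynomial in $n$ and $a^j$. The method reaches accuracy $2^{-n}$ in $k_0(n)+O(\log n)$ rounds of size polynomial in $n$. Hence

$$k_0(n)=\Omega(\sqrt n/\log n)\quad(d=2),\qquad k_0(n)=\Omega(n/\log n)\quad(d=3).$$

## 5 An Algorithm and Sharpness

To test the lower bound, we combine the change of variables of [7] with the monotone updating of an index set used by Chandrasekaran [6].

For a set $J$ of nodes, put $f^J_i(x)=\operatorname{sgn}(x_i)|x_i|^p$ for $i\in J$ and $f^J_i=0$ otherwise. Let $x^J$ solve $Ax+\lambda f^J(x)=b$. With

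$$y(x)=b-Ax,\qquad g(s)=\operatorname{sgn}(s)|s/\lambda|^{1/p},$$

this system reads

$$x_i=g(y_i(x))\quad(i\in J),\qquad y_i(x)=0\quad(i\notin J). \tag{5.1}$$

**Algorithm 5.1** *Let $\eta_0=n^{-C}$ with $C$ large, and let $x$ satisfy $\|x-x^*\|\le\eta_0/2$. Put $\eta=\eta_0$ and $J=\{i: x_i\ge-\eta_0\}$. While $\eta>\varepsilon$:*

1. *Put $\eta'=\eta^{(1+\tau)/2}$. Compute the point $z$ given by one Newton step for (5.1) from $x$.*
2. *If $y_i(z)<-\eta'$ for some $i\in J$, delete one such $i$ from $J$. Otherwise replace $(x,\eta)$ by $(z,\eta')$.*

In the next theorem we allow $\|b\|\le n^2$, to leave room for boundary data.

**Theorem 5.1** *Let $0<\varepsilon\le1/4$ and $M\ge C(n+\log(1/\varepsilon))$. There are methods of size $M$ with accuracy $\varepsilon$*

1. *on $\{\|b\|\le n^2\}$, with at most $C(n+\log\log(1/\varepsilon))$ rounds, if $d=3$;*
2. *on $\{b\ge0,\ \|b\|\le n^2\}$, with at most $C(\log n+\log\log(1/\varepsilon))$ rounds, if $d=2$ or $3$.*

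**Proof.** *The Newton step.* Up to signs, the Jacobian of (5.1) has rows $e_i^\top+g'(y_i)A_i$ for $i\in J$ and $A_i$ for $i\notin J$. Its off-diagonal entries are nonpositive, and it maps $\mathbf 1+A^{-1}\mathbf 1$ to a vector $\ge\mathbf 1$. So it is an M-matrix whose inverse has norm at most $9/8$. Since $g'$ is locally Hölder continuous with exponent $\tau-1$,

$$\|z-x^J\|\le n^C\|x-x^J\|^\tau\qquad\text{if }\|x-x^J\|\le1. \tag{5.2}$$

*The invariant.* We show that Algorithm 5.1 maintains

$$J\supset\{i:x_i^*\ge0\},\qquad\|x-x^*\|\le\eta,\qquad x^*\le x^J\le x^*+2\eta\mathbf 1. \tag{5.3}$$

The inequality $x^*\le x^J$ holds for every $J$, because $f^J\le f$. Initially the first two conditions are clear. Also $x^*+2\eta_0\mathbf 1$ is nonnegative on $J$, so it is a supersolution of the equation for $x^J$. This gives the third.

By (5.2), (5.3) and the choice of $\eta_0$, the vectors $z$ and $y(z)$ lie within $\eta'/4$ of $x^J$ and $y(x^J)$. We use only the bound $\eta'/2$, to leave room for rounding.

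If $i$ is deleted, then $y_i(x^J)<0$, and so $x^*_i\le x^J_i<0$. Comparison gives $x^{J\setminus\{i\}}\le x^J$, and (5.3) persists.

If no node is deleted, then $y(x^J)\ge-2\eta'$ on $J$. Let $\Phi(x)=Ax+\lambda1_Jf(x)$, where $1_J$ is the indicator of $J$. Then $\Phi(x^*)=b$ and $\|\Phi(x^J)-b\|\le2\eta'$. By (1.3), $\|x^J-x^*\|\le\eta'/4$. Hence (5.3) holds for $(z,\eta')$.

There are at most $n$ deletions and $O(\log\log(1/\varepsilon))$ other steps. If $b\ge0$, then $x^*\ge0$, and (5.3) excludes deletions.

*The starting point.* For part 1, use the nonlinear Jacobi iteration

$$6x_i^++\lambda h^2\max(0,x_i^+)^p=h^2b_i+\sum_{j\sim i}x_j.$$

It contracts the Euclidean norm by the factor $\cos\pi h$. So $O(N^2\log N)$ sweeps suffice, if the scalar equations are solved simultaneously to accuracy $n^{-C}$ by bisection. This takes $O(N^2\log^2N)=O(n)$ rounds.

For part 2, use the classical Kačanov iteration, starting from $n^2\mathbf 1$. Given a positive $x\ge x^*$, put $D=\lambda\operatorname{diag}(x_i^{p-1})$ and $z=(A+D)^{-1}b$. The inequality $0\le s^p-s\le(1-p)(1-s)$ on $[0,1]$, with $s=x_i^*/x_i$, gives

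$$0\le(A+D)(z-x^*)=\lambda f(x^*)-Dx^*\le(1-p)D(x-x^*).$$

Since $(A+D)^{-1}D\mathbf 1\le\mathbf 1$, we get $z\ge x^*$ and $\|z-x^*\|\le(1-p)\|x-x^*\|$. Take $z+(p\eta_0/8)\mathbf 1$ as the next iterate. This margin keeps the rounded iterates above $x^*$ and above $n^{-C}$. After $O(\log n)$ steps the error is at most $\eta_0/2$.

*Rounding.* Each Newton, Kačanov or bisection step takes a bounded number of rounds, with $O(n)$ stored numbers and degree $O(n)$. Positive powers of numbers below $2^{-M/2}$ in modulus are replaced by zero. All iterates, matrices and inverses are bounded by $n^C$, and the powers used are Hölder continuous on the ranges that occur, with constants at most $n^C$.

Including the errors accumulated in stored numbers over $k$ rounds, each step is therefore computed to within $kn^C2^{-cM}$. The margins above are at least $\varepsilon^2n^{-C}$, so the assumed size of $M$ is sufficient. ∎

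Take $\varepsilon=2^{-n}$, $\|b\|\le1$, and a size $M\ge Cn$ that is polynomial in $n$. By Theorems 4.2 and 5.1, the least number of rounds for the seven-point scheme is $\Omega(n/\log n)$ and $O(n)$. For both schemes it drops to $O(\log n)$ when $b\ge0$. We do not know whether the bound $\Omega(\sqrt n/\log n)$ for the five-point scheme is sharp.

## References

[1] Allgower, E.L., Böhmer, K., Potra, F.A., Rheinboldt, W.C.: A mesh-independence principle for operator equations and their discretizations. SIAM J. Numer. Anal., 23, 160-169 (1986).

[2] Arjevani, Y., Shamir, O., Shiff, R.: Oracle complexity of second-order methods for smooth convex optimization. Math. Programming, 178, 327-360 (2019).

[3] Aziz, A.K., Stephens, A.B., Suri, M.: Numerical methods for reaction-diffusion problems with non-differentiable kinetics. Numer. Math., 53, 1-11 (1988).

[4] Barrett, J.W., Shanahan, R.M.: Finite element approximation of a model reaction-diffusion problem with a non-Lipschitz nonlinearity. Numer. Math., 59, 217-242 (1991).

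[5] Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res., 26, 193-205 (2001).

[6] Chandrasekaran, R.: A special case of the complementary pivot problem. Opsearch, 7, 263-268 (1970).

[7] Chen, X.: A superlinearly and globally convergent method for reaction and diffusion problems with a non-Lipschitzian operator. RIMS Kôkyûroku, 1198, 137-144 (2001).

[8] Gärtner, B., Jaggi, M., Maria, C.: An exponential lower bound on the complexity of regularization paths. J. Comput. Geom., 3, 168-195 (2012).

[9] Hintermüller, M., Ulbrich, M.: A mesh-independence result for semismooth Newton methods. Math. Programming, 101, 151-184 (2004).

[10] Mulmuley, K.: Lower bounds in a parallel model without bit operations. SIAM J. Comput., 28, 1460-1509 (1999).

[11] Murty, K.G.: Computational complexity of parametric linear programming. Math. Programming, 19, 213-219 (1980).

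[12] Ortega, J.M., Rheinboldt, W.C.: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York, 1970.

[13] Papadopoulos, I.P.A., Hintermüller, M.: Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622 (2026).

[14] Telgarsky, M.: Benefits of depth in neural networks. Proc. 29th Conference on Learning Theory, 1517-1539 (2016).

[15] Yomdin, Y.: Volume growth and entropy. Israel J. Math., 57, 285-300 (1987).
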